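# Propensity score weighting in randomized trials: a short proof of the efficiency theorem, with a necessary correction

Claude

*Autonomous unpublished manuscript*

**Summary**

Propensity score weighting adjusts a randomized trial for baseline covariates without an outcome model. Zeng, Li, Wang and Li stated three properties of overlap weighting (OW) and of all smooth balancing weights: (a) the estimator belongs to the standard class of asymptotically linear estimators; (b) enlarging the propensity model never increases its asymptotic variance; and (c) with a logistic model it is equivalent to analysis of covariance (ANCOVA) with interactions, and is efficient when the outcome means are linear. We give a short proof of the valid part of this theorem and show that the remainder is false. Under simple randomization, finite second moments and the usual smoothness conditions, (a) always holds. Claims (b) and (c) hold for all outcome distributions if and only if the tilting function has zero derivative at the randomization probability. For OW this means 1:1 allocation. We also determine exactly when each claim holds for a given distribution. The proof adds a multiple of the likelihood equation to the estimator, chosen so that the error in the fitted propensity score drops out. For logistic models, a case-weighted fit restores all three properties at every allocation ratio and keeps exact covariate balance.

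**Keywords:** analysis of covariance, balancing weights, orthogonality, overlap weighting, unequal allocation

## 1 Introduction

Adjusting for prognostic baseline covariates can make the analysis of a randomized trial more precise. The traditional tool is outcome regression, either with a common slope in the two arms (ANCOVA I) or with separate slopes (ANCOVA II) [1,2]. The two agree to first order under equal allocation. Under unequal allocation, ANCOVA I can be asymptotically less precise than the unadjusted difference in means [3], whereas ANCOVA II cannot [4].

A second approach weights patients by a fitted propensity score. Williamson et al. [5] and Shen et al. [6] studied inverse probability weighting (IPW), which is asymptotically equivalent to ANCOVA II when the working model is logistic. Zeng et al. [7, Propositions 1 and 2] extended this theory to OW and the other balancing weights of Li et al. [8]. They asserted properties (a)–(c) of the Summary for every randomization probability $r$ and every smooth tilting function $h$. The equivalence has since been quoted without a restriction on $r$ [9,10].

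In that generality the theorem cannot be proved, because (b) and (c) are false. In a 2:1 trial with one binary covariate and linear outcome means, the asymptotic variance of OW can be 50% above that of both ANCOVA II and the unadjusted estimator. Under the regularity conditions of Section 2, we prove (a) for all $r$ and $h$, and we prove (b) and (c) in exactly the cases where they are true.

The usual route to such results expands the fitted propensity model, or applies M-estimation to stacked estimating equations, and then identifies the resulting matrix expression with a regression adjustment. Recent treatments of IPW include Zhao et al. [11] and, for survival outcomes, Zhang et al. [12]. Our argument puts the regression adjustment in at the start, where the likelihood equation makes it free. It needs no influence function for the fitted parameter, no inverse information matrix and no sandwich calculation. One lemma covers both arms, all smooth weights and all smooth working models. The variance comparisons then follow from Pythagoras' theorem.

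The device is Neyman's orthogonalization [13]. That a fitted nuisance parameter acts as a projection is known from Pierce [14] and Robins et al. [15]. A variance term involving the derivative of $h$ appears in the work of Crump et al. [16] on observational studies. We are not aware of an earlier statement of its consequence for the theorem of Zeng et al.

Section 2 sets out the estimators and assumptions, Section 3 states the results, and Section 4 gives the counterexample. The main proof is in Appendix A.

## 2 Propensity score weighting in a randomized trial

### 2.1 The Balancing Weights

We observe $N$ independent copies of $(X,Z,Y)$, where $Y=Y(Z)$. The treatment $Z\in\{0,1\}$ is independent of $\{X,Y(0),Y(1)\}$, with $\Pr(Z=1)=r\in(0,1)$, and $E\{Y(z)^2\}<\infty$. Fixed arm sizes are treated in Appendix B.

Write $\mu_z=E\{Y(z)\}$, $\mu_z(X)=E\{Y(z)\mid X\}$ and $\tau=\mu_1-\mu_0$. Let $P_N$ denote the sample average, let $\|f\|^2=E(f^2)$, and put

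$$
q=r(1-r),\qquad B_1=\frac Zr,\qquad B_0=\frac{1-Z}{1-r},\qquad A=B_1-B_0=\frac{Z-r}{q},\qquad \tilde Y=Y-\mu_Z .
$$

A working model $e_\theta=e(X;\theta)\in(0,1)$ gives the fitted propensity score $\hat e=e_{\hat\theta}$. A tilting function $h$ defines the weights $w_1(e)=h(e)/e$ and $w_0(e)=h(e)/(1-e)$, and the estimator

$$
\hat\tau^h=\hat\mu_1-\hat\mu_0,\qquad \hat\mu_z=\frac{P_N\{B_z w_z(\hat e)Y\}}{P_N\{B_z w_z(\hat e)\}}. \tag{1}
$$

IPW has $h=1$, and OW has $h(e)=e(1-e)$. The likelihood score of the working model is

$$
S_\theta=(Z-e_\theta)s_\theta,\qquad s_\theta=\nabla\operatorname{logit}e_\theta ,
$$

where $\nabla$ differentiates in $\theta$. We use three regularity conditions.

- **(C1)** For some $\theta^*$, $e_{\theta^*}\equiv r$. On a ball around $\theta^*$, $e_\theta$ is twice continuously differentiable and $E\sup_\theta(|\nabla e_\theta|^2+|\nabla S_\theta|)<\infty$.
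- **(C2)** $P_NS_{\hat\theta}=0$ with probability tending to one, and $\hat\theta-\theta^*=O_p(N^{-1/2})$.
- **(C3)** $h$ is continuously differentiable near $r$, and $h(r)>0$.

Given (C1) and nonsingular information, every consistent root of the likelihood equation satisfies (C2); see Appendix B. Zeng et al. place their conditions and proofs in a Web Appendix that we have not been able to consult, so (C1)–(C3) are our formulation. The counterexample does not hinge on this formulation, since it uses a saturated logistic model and allows bounded data.

### 2.2 The Overlap Weights

By *the logistic model* we mean $\operatorname{logit}e_\theta=\theta^T\tilde X$ with $\tilde X=(1,X^T)^T$, where $E|X|^2<\infty$ and $\operatorname{Var}(X)$ is nonsingular. It is fitted by maximum likelihood unless stated otherwise. It satisfies (C1) and (C2) by Appendix B.

The idea of the proof is easiest to see for OW with this model. The likelihood equation $P_N\{(Z-\hat e)\tilde X\}=0$ expresses the exact balance property [8]. Its intercept component equates the total weights of the two arms. Hence, for every vector $c$,

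$$
\hat\tau^{\rm OW}-\tau=\frac{P_N\{(Z-\hat e)(\tilde Y-c^T\tilde X)\}}{P_N\{Z(1-\hat e)\}},
$$

which has the form of the estimator of Robins, Mark and Newey [17].

Choose $c$ to be the population least-squares coefficient of $\tilde Y$ on $\tilde X$. The derivative of the numerator at $\theta^*$ then has mean $-qE\{\tilde X(\tilde Y-c^T\tilde X)\}=0$, so $\hat e$ can be replaced by $r$ to first order. What remains is adjustment by a single pooled regression, that is, ANCOVA I. Appendix A justifies this kind of replacement for general weights and models.

## 3 Efficiency Considerations

### 3.1 Maximum Likelihood Weights

For a square-integrable function $g$ of $X$, define

$$
T(g)=\tau+P_N\{A(\tilde Y-g)\}.
$$

Let $\mathcal I$ be the class of estimators equal to $T(g)+o_p(N^{-1/2})$ for some $g$. This is the class used by Zeng et al. Indeed, $A\mu_Z=\tau+A\{r\mu_0+(1-r)\mu_1\}$, so their expression $P_N[A\{Y-rg_0-(1-r)g_1\}]$ equals $T(g)$ with $g=r(g_0-\mu_0)+(1-r)(g_1-\mu_1)$.

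Two estimators are *asymptotically equivalent* if they differ by $o_p(N^{-1/2})$. The *asymptotic variance* of $\hat\tau$ is the variance of the normal limit of $\sqrt N(\hat\tau-\tau)$. Let $V^*$ be the smallest asymptotic variance in $\mathcal I$. Tsiatis et al. [2] showed that $\mathcal I$ contains every regular asymptotically linear estimator of $\tau$. We use that result only to call $V^*$ the semiparametric bound.

Two functions of the covariates govern efficiency:

$$
G=(1-r)\{\mu_1(X)-\mu_1\}+r\{\mu_0(X)-\mu_0\},\qquad D=\mu_1(X)-\mu_0(X)-\tau .
$$

The first is the optimal adjustment, and the second is the heterogeneity of the treatment effect. Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of the components of $s=s_{\theta^*}$. For the logistic model, $\Pi$ is linear regression on $\tilde X$.

Model 1 is *nested* in model 2 if it is obtained by a smooth substitution $\theta_2=\psi(\theta_1)$ with $\psi(\theta_1^*)=\theta_2^*$, such as setting some coefficients to zero. In that case $X$ denotes the larger covariate set, and subscripts indicate the model.

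**Proposition 1.** (Large-sample behavior of overlap weighting) *Assume (C1) and (C2) for each working model.*

*(a) For every $r$, $\hat\tau^{\rm OW}$ belongs to $\mathcal I$. Its asymptotic variance is*

$$
V=V^*+\frac{\|G-\Pi G\|^2+(1-2r)^2\|\Pi D\|^2}{q}. \tag{2}
$$

*(b) If model 1 is nested in model 2, then $V_2\le V_1$ if and only if*

$$
|1-2r|\,\|(\Pi_2-\Pi_1)D\|\le\|(\Pi_2-\Pi_1)G\| .
$$

*In particular, $V_2\le V_1$ whenever $r=1/2$ or $D=0$.*

*(c) With the logistic model, $\hat\tau^{\rm OW}$ is asymptotically equivalent to ANCOVA II if and only if*

$$
r=1/2\quad\text{or}\quad\operatorname{Cov}\{X,Y(1)-Y(0)\}=0 .
$$

*When $\mu_0(X)$ and $\mu_1(X)$ are linear in $X$, the same condition is necessary and sufficient for $V=V^*$.*

*(d) With the logistic model, $\hat\tau^{\rm OW}$ is asymptotically equivalent to ANCOVA I for every $r$.*

At $r=1/2$, parts (a)–(c) give all the conclusions of Proposition 1 of Zeng et al. At other allocations, a larger model reduces the first norm in (2) but can increase the second. For general weights, the role of $1-2r$ is taken by the slope of the tilting function.

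**Proposition 2.** (General balancing weights) *Assume (C1)–(C3), and let $\kappa=h'(r)/h(r)$. Then*

$$
\hat\tau^h=T(\Pi G-q\kappa\,\Pi D)+o_p(N^{-1/2}). \tag{3}
$$

*Parts (a)–(c) of Proposition 1 hold for $\hat\tau^h$, with $1-2r$ replaced by $q\kappa$ and the condition $r=1/2$ replaced by $h'(r)=0$.*

Both propositions are proved in Appendix A. IPW has $h'=0$, so it has all three properties at every $r$, in agreement with Shen et al. [6].

### 3.2 Unequal Allocation

A change in how the logistic model is fitted recovers the intended theorem for all $r$. We borrow the case weights of Lin's "tyranny of the minority" least-squares estimator [4]. Tailoring the fitting criterion to obtain balance is an idea developed by Zhao [18].

**Proposition 3.** (Overlap weights from a case-weighted fit) *Fit the logistic model with case weight $(1-r)/r$ for treated patients and $r/(1-r)$ for controls, and let $\hat p$ be the fitted probability. In (1), give treated patients weight $1-\hat p$ and controls weight $\hat p$. Whenever the fit exists, the weighted means of $X$ in the two arms are equal. For every $r$, the estimator belongs to $\mathcal I$, its asymptotic variance cannot increase when covariates are added, and it is asymptotically equivalent to ANCOVA II. It attains $V^*$ when both outcome means are linear.*

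At $r=1/2$ this is ordinary OW. The proof is in Appendix C.

## 4 Examples

### 4.1 A Counterexample

Fix any $r$ and any $h$ satisfying (C3) with $h'(r)\ne0$. Let $X=\pm1$ with equal probability, and set

$$
Y(1)=rX+\varepsilon,\qquad Y(0)=-(1-r)X+\varepsilon,
$$

where $\varepsilon$ is independent of $X$, with mean zero and variance $\sigma^2$. Both outcome means are linear, and $\tau=0$, $G=0$ and $D=X$.

The intercept-only propensity model gives the unadjusted estimator. This estimator and ANCOVA II both have asymptotic variance $V^*=\|A\tilde Y\|^2=1+\sigma^2/q$. By Proposition 2, adding $X$ to the logistic model raises the variance of $\hat\tau^h$ to

$$
V^*+q\kappa^2>V^* .
$$

So the unrestricted claim (b) fails, as do both assertions in (c). For OW with $r=2/3$ and $\sigma=0$, the variance rises from $1$ to $3/2$. For $h(e)=e$, the claims fail even at $r=1/2$.

The case $\sigma=0$ can be checked without our propositions. Let $n_\pm$ be the number of patients with $X=\pm1$, and let $p_\pm$ be the fraction of them who are treated. The logistic model is saturated, so its fitted values are $p_\pm$. Each arm therefore has total weight $n_\pm h(p_\pm)$ in the corresponding stratum. By the delta method,

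$$
\hat\tau^h=\frac{n_+h(p_+)-n_-h(p_-)}{n_+h(p_+)+n_-h(p_-)}=\bar X+\frac\kappa2(p_+-p_-)+o_p(N^{-1/2}).
$$

Given the covariates, $\sqrt N(p_+-p_-)$ has a centered normal limit with variance $4q$. Thus $\hat\tau^h$ has asymptotic variance $1+q\kappa^2$, while ANCOVA II equals $\bar X$ and has asymptotic variance $1$.

### 4.2 The Simulation Design of Zeng et al.

Each of the four scenarios in Table 1 of [7] has either $r=1/2$ or $D=0$, so the last term of (2) vanishes in all of them. Their linear model has ten standard normal covariates, residual variance $2$ and a common interaction coefficient $b_1$. It gives $\|D\|^2=10b_1^2$ and $V^*=2/q+10b_1^2$.

Combining their unequal allocation, $r=0.7$, with their strongest interaction, $b_1=0.75$, yields $V^*\approx15.1$. Formula (2) gives about $19.4$ for OW, an excess of 28%.

## 5 Discussion

The true propensity score in a trial is constant, so all balancing weights target the same effect. The fitted score, however, varies with $X$ on the scale $N^{-1/2}$. When $h'(r)\neq0$, the weighted population moves on that same scale, and under effect heterogeneity its average effect moves too. The stratum weights $n_\pm h(p_\pm)$ in Section 4.1 display this extra variability directly.

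The large-sample conclusions of Zeng et al. for OW stand in 1:1 trials, including the design of their BestAIR application. OW also remains consistent and asymptotically normal under unequal allocation, but it loses its efficiency guarantee. IPW and the weights of Proposition 3 keep that guarantee. Our comparisons are asymptotic with a fixed number of covariates, and we have not studied the case-weighted fit in small samples.

## Appendix

### A Proof of Propositions 1 and 2

We use one elementary form of the law of large numbers. If $F_\theta$ is continuous in $\theta$ near $\theta^*$ and $E\sup_\theta|F_\theta|<\infty$, the triangle inequality gives

$$
\sup_{|\theta-\theta^*|\le\epsilon}|P_NF_\theta-EF_{\theta^*}|\le E\sup_{|\theta-\theta^*|\le\epsilon}|F_\theta-F_{\theta^*}|+o_p(1). \tag{4}
$$

The expectation on the right tends to zero with $\epsilon$, by dominated convergence.

Put $m_z=\Pi\{Y(z)-\mu_z\}$. Since $s$ is a function of $X$, we have $\Pi G=(1-r)m_1+rm_0$ and $\Pi D=m_1-m_0$.

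**Lemma 1.** *Under (C1)–(C3), with $\rho_z=w_z'(r)/w_z(r)$,*

$$
\hat\mu_z-\mu_z=P_N\{B_z(Y-\mu_z)+\rho_z(Z-r)m_z\}+o_p(N^{-1/2}).
$$

*Proof.* The variable $M=\sup_\theta|\nabla e_\theta|$ is square integrable, so $\max_iM_i=o_p(N^{1/2})$. By (C2), $\max_i|\hat e_i-r|=o_p(1)$. Only the values of $w_z$ near $r$ therefore matter, and we may take $w_z$ continuously differentiable on $[0,1]$. Rescale it so that $w_z(r)=1$. The denominator in (1) then tends to $1$ in probability.

Write $m_z=c^Ts$, and define

$$
f_\theta=B_zw_z(e_\theta)(Y-\mu_z)+\rho_z\,c^TS_\theta .
$$

By the likelihood equation, the added term averages to zero at $\hat\theta$. So, with probability tending to one,

$$
\hat\mu_z-\mu_z=\frac{P_Nf_{\hat\theta}}{1+o_p(1)} .
$$

Since $\nabla e_{\theta^*}=qs$,

$$
\nabla f_{\theta^*}=\rho_z\,q\,s\{B_z(Y-\mu_z)-m_z\}+\rho_z(Z-r)\nabla(c^Ts_\theta)\big|_{\theta^*}.
$$

The first term has mean $\rho_zqE[s\{Y(z)-\mu_z-m_z\}]$, which is zero by the definition of $m_z$. The second has mean zero because $Z$ is independent of $X$.

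By (C1) and the Cauchy–Schwarz inequality, $\sup_\theta|\nabla f_\theta|$ is integrable. The mean value theorem and (4), applied to $\nabla f_\theta$, now give

$$
P_Nf_{\hat\theta}-P_Nf_{\theta^*}=o_p(1)\,|\hat\theta-\theta^*|=o_p(N^{-1/2}).
$$

Finally, $f_{\theta^*}$ is the summand in the lemma. It has mean zero and finite variance, so $P_Nf_{\theta^*}=O_p(N^{-1/2})$ and the denominator can be dropped. ∎

**Part (a).** We have $\rho_1=\kappa-1/r$ and $\rho_0=\kappa+1/(1-r)$. Subtract the two expansions in Lemma 1 and use

$$
(Z-r)(\rho_1m_1-\rho_0m_0)=-A(\Pi G-q\kappa\,\Pi D).
$$

This proves (3), and hence membership in $\mathcal I$.

Randomization gives $E(A^2\mid X)=1/q$ and $E(A^2\tilde Y\mid X)=G/q$. Thus $A(\tilde Y-G)$ is orthogonal to $Ag$ for every $g$, and $T(g)$ has asymptotic variance

$$
\|A(\tilde Y-g)\|^2=\|A(\tilde Y-G)\|^2+\|G-g\|^2/q .
$$

The first term on the right is therefore $V^*$. Take $g=\Pi G-q\kappa\Pi D$. Since $G-\Pi G$ is orthogonal to $\Pi D$,

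$$
V=V^*+\|G-\Pi G\|^2/q+q\kappa^2\|\Pi D\|^2. \tag{5}
$$

**Part (b).** By the chain rule, the range of $\Pi_1$ lies in that of $\Pi_2$. Pythagoras' theorem and (5) give

$$
q(V_1-V_2)=\|(\Pi_2-\Pi_1)G\|^2-(q\kappa)^2\|(\Pi_2-\Pi_1)D\|^2 ,
$$

which is the stated criterion.

**Part (c).** For the logistic model, $m_z=\beta_z^T(X-EX)$ with $\beta_z=\operatorname{Var}(X)^{-1}\operatorname{Cov}\{X,Y(z)\}$. Let $\bar X_z$ and $\bar Y_z$ be the arm means. With covariates centered at the overall mean $\bar X$, ANCOVA II equals

$$
\{\bar Y_1-\hat\beta_1^T(\bar X_1-\bar X)\}-\{\bar Y_0-\hat\beta_0^T(\bar X_0-\bar X)\}, \tag{6}
$$

where the within-arm least-squares slope $\hat\beta_z$ converges to $\beta_z$. Since $P_NB_z\to1$, we have, up to $o_p(N^{-1/2})$,

$$
\bar Y_z-\mu_z=P_N\{B_z(Y-\mu_z)\},\qquad \bar X_z-\bar X=P_N\{(B_z-1)(X-EX)\}.
$$

Both averages are $O_p(N^{-1/2})$. Also $B_1-1=(1-r)A$ and $B_0-1=-rA$, so (6) equals $T(\Pi G)+o_p(N^{-1/2})$.

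By (3), $\sqrt N$ times the difference between $\hat\tau^h$ and ANCOVA II has a centered normal limit with variance $q\kappa^2\|\Pi D\|^2$. This vanishes exactly when $\kappa=0$ or $\beta_1=\beta_0$, and the latter means $\operatorname{Cov}\{X,Y(1)-Y(0)\}=0$. Under linearity $\Pi G=G$, so by (5) the same quantity equals $V-V^*$. This completes the proof of Proposition 2.

**Overlap weights.** For $h(e)=e(1-e)$ we have $q\kappa=1-2r$, which gives Proposition 1(a)–(c). ANCOVA I is (6) with both slopes replaced by the pooled within-arm slope, whose limit is $r\beta_1+(1-r)\beta_0$. It therefore equals $T\{rm_1+(1-r)m_0\}+o_p(N^{-1/2})$. Since $rm_1+(1-r)m_0=\Pi G-(1-2r)\Pi D$, part (d) follows from (3). ∎

### B The Regularity Conditions

**Condition (C2).** Assume (C1) and that $E(ss^T)$ is nonsingular. The Hessian of the average log likelihood $\ell$ is $P_N\nabla S_\theta$, and $E\nabla S_{\theta^*}=-qE(ss^T)$. By (4), there are $\epsilon,\lambda>0$ such that, with probability tending to one, all eigenvalues of this Hessian are at most $-\lambda$ throughout $|\theta-\theta^*|\le\epsilon$. On that event,

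$$
\ell(\theta^*+t)-\ell(\theta^*)\le|t|\,|P_NS_{\theta^*}|-\lambda|t|^2/2\qquad(|t|\le\epsilon).
$$

The maximizer over the ball thus has $|t|\le2|P_NS_{\theta^*}|/\lambda=O_p(N^{-1/2})$. With probability tending to one it is interior, and by strict concavity it is the only root in the ball. Hence every consistent root satisfies (C2).

For the logistic model, take $\theta^*=(\operatorname{logit}r,0^T)^T$. Then $s_\theta=\tilde X$, and both $|\nabla e_\theta|^2$ and $|\nabla S_\theta|$ are at most $|\tilde X|^2$, which gives (C1). The log likelihood is globally concave, so the root just found is the maximum likelihood estimate.

**Fixed arm sizes.** The propositions also hold when exactly $\lfloor rN\rfloor$ of the $N$ independently sampled patients are chosen at random for treatment. Here we require each working model to have an intercept, in the sense that $\Pi1=1$.

Given the assignments, each arm is an independent and identically distributed sample, and the arm fractions are within $1/N$ of $r$ and $1-r$. The laws of large numbers and $O_p(N^{-1/2})$ bounds used above therefore remain valid. The central limit theorem for $T(g)$ has the same variance when $Eg=0$, because $A(\tilde Y-g)$ then has mean zero within each arm. Only centered $g$ are needed: the intercept gives $Em_z=0$, and adding a constant to $g$ changes $T(g)$ by $O(1/N)$.

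### C Proof of Proposition 3

Let $L(e)=(1-r)^2e+r^2(1-e)$, so that $L(r)=q$ and $L'=1-2r$. For logistic $e_\theta$, put

$$
p_\theta=\frac{(1-r)^2e_\theta}{L(e_\theta)},\qquad 1-p_\theta=\frac{r^2(1-e_\theta)}{L(e_\theta)} .
$$

This is the same logistic family with a shifted intercept, so we may write $\hat p=p_{\hat\theta}$. The score of the case-weighted likelihood is

$$
S_\theta=\left\{\frac{1-r}{r}Z(1-p_\theta)-\frac{r}{1-r}(1-Z)p_\theta\right\}\tilde X=(Z-e_\theta)s_\theta,
$$

where now $s_\theta=q\tilde X/L(e_\theta)$. The equation $P_NS_{\hat\theta}=0$ equates a treated sum with a control sum. Dividing each by its intercept component gives exact balance.

The weighted log likelihood is concave. Its per-patient Hessian $\nabla S_\theta$ is bounded by a constant times $|\tilde X|^2$ and has mean $-qE(\tilde X\tilde X^T)$ at $\theta^*$. So (C1) holds for this score, and the argument of Appendix B gives (C2).

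Beyond these conditions, Lemma 1 uses only that $S_\theta=(Z-e_\theta)s_\theta$, with $s_\theta$ a function of $X$ that is smooth in $\theta$, and that $\nabla e_{\theta^*}=qs_{\theta^*}$. Both hold here, since $s_{\theta^*}=\tilde X$. Appendix A therefore applies unchanged.

Within each arm, the weights $1-p_\theta$ and $p_\theta$ are proportional to the balancing weights for $h(e)=e(1-e)/L(e)$. For this function,

$$
\kappa=\frac{1-2r}{q}-\frac{L'(r)}{L(r)}=0,
$$

and all the remaining assertions follow. ∎

## References

1. Yang L, Tsiatis AA. Efficiency study of estimators for a treatment effect in a pretest–posttest trial. *Am Stat.* 2001;55:314–321.
2. Tsiatis AA, Davidian M, Zhang M, Lu X. Covariate adjustment for two-sample treatment comparisons in randomized clinical trials: a principled yet flexible approach. *Stat Med.* 2008;27:4658–4677.
3. Freedman DA. On regression adjustments to experimental data. *Adv Appl Math.* 2008;40:180–193.
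4. Lin W. Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. *Ann Appl Stat.* 2013;7:295–318.
5. Williamson EJ, Forbes A, White IR. Variance reduction in randomised trials by inverse probability weighting using the propensity score. *Stat Med.* 2014;33:721–737.
6. Shen C, Li X, Li L. Inverse probability weighting for covariate adjustment in randomized studies. *Stat Med.* 2014;33:555–568.
7. Zeng S, Li F, Wang R, Li F. Propensity score weighting for covariate adjustment in randomized clinical trials. *Stat Med.* 2021;40:842–858. Statements are cited from arXiv:2004.10075.
8. Li F, Morgan KL, Zaslavsky AM. Balancing covariates via propensity score weighting. *J Am Stat Assoc.* 2018;113:390–400.
9. Chang CR, Song Y, Li F, Wang R. Covariate adjustment in randomized clinical trials with missing covariate and outcome data. *Stat Med.* 2023;42:3919–3935.
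10. Lu H, Li F, Thomas LE, Li F. What is overlap weighting, how has it evolved, and when to use it for causal inference? arXiv:2601.13535; 2026.
11. Zhao A, Ding P, Li F. Covariate adjustment in randomized experiments with missing outcomes and covariates. arXiv:2311.10877; 2023.
12. Zhang B, Chen Y, Du Y, Wang T. Bridging balancing weights and augmentation in covariate-adjusted analyses with time-to-event endpoints: theory and practical recommendations. arXiv:2608.06774; 2026.
13. Neyman J. Optimal asymptotic tests of composite statistical hypotheses. In: Grenander U, ed. *Probability and Statistics.* Wiley; 1959:213–234.
14. Pierce DA. The asymptotic effect of substituting estimators for parameters in certain types of statistics. *Ann Stat.* 1982;10:475–478.
15. Robins JM, Rotnitzky A, Zhao LP. Estimation of regression coefficients when some regressors are not always observed. *J Am Stat Assoc.* 1994;89:846–866.
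16. Crump RK, Hotz VJ, Imbens GW, Mitnik OA. Moving the goalposts: addressing limited overlap in the estimation of average treatment effects by changing the estimand. NBER Technical Working Paper 330; 2006.
17. Robins JM, Mark SD, Newey WK. Estimating exposure effects by modelling the expectation of exposure conditional on confounders. *Biometrics.* 1992;48:479–495.
18. Zhao Q. Covariate balancing propensity score by tailored loss functions. *Ann Stat.* 2019;47:965–993.
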